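# The Cache Cost of Reassignment in First Passage Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

First Passage Attention (FPA) lets a later token remove a newer key while an older one survives, and a decoder can evict the removed keys from its cache. We determine how much this can save when tokens reassign variables, one of the uses that motivated the mechanism. Consider $L$ layers of $H$ heads that read $T$ assignments to $n$ binary variables, compute their biases exactly, evict by a threshold on the bias and generate no intermediate tokens. For $cH\log^4T\le n\le T$ with an absolute constant $c$, we prove that 90% accuracy on an explicit input distribution requires $\Omega\bigl((n/\log T)^{1-1/L}\,T^{1/L}\bigr)$ bits of cache, although $n$ bits describe the current values. The bound allows arbitrary head dimensions, feed-forward networks and positional encodings. It is tight up to a factor $O(L\log^2T)$, and the matching decoder evicts by position alone. To answer every input under threshold eviction, the Forgetting Transformer needs more than $T$ keys at any depth, whereas one Selective Attention head needs only $n+2$.

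## 1 Introduction

The key–value cache of a Transformer grows with every token, even when later tokens make most of its content obsolete. After `x=1; y=0; x=0`, the first assignment will never be needed again, while the second may be needed arbitrarily late. An ideal cache would hold one entry per variable, however long the sequence becomes.

Several mechanisms learn which keys to suppress and can then evict them. The Forgetting Transformer (FoX) removes the oldest keys first (Lin et al., 2025), and Expire-Span fixes the lifetime of a key when it is written (Sukhbaatar et al., 2021). Selective Attention and Dynamic Context Pruning score every pair of a key and a later token (Leviathan et al., 2025; Anagnostidis et al., 2023). Liu (2026) proposed First Passage Attention (FPA), which avoids these pairwise scores by comparing a scalar level of each key with the later minimum of a scalar field. That paper motivates FPA by backspaces, closing brackets and reassignments. It separates one FPA head from one FoX head, and its language model retrieves passkeys with about a quarter of its cache. It also notes that pairwise scores can remove the same keys as FPA. We ask whether FPA, given many heads and layers, can in turn match the small cache of pairwise scores on reassignment.

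The usual memory lower bounds do not settle this question, because the task has a state of only $n$ bits. It is also not enough to list the sets of keys that one head can keep. A deep decoder can copy a value to a later position, spread it over several heads or encode it in its biases.

We prove that the least cache of an $L$-layer FPA decoder is $n^{1-1/L}T^{1/L}$ up to factors of $L$ and $\log T$, provided that $n\le T$ and the variables outnumber the heads of a layer by a factor of order $\log^4T$ (Table 1). The result assumes exact arithmetic, threshold eviction and no intermediate tokens. The lower bound holds on average over one input distribution, which is the same for every decoder and depth. The upper bound uses lifetimes that depend only on position, so in this regime a learned field saves at most a factor $O(L\log^2T)$ over a clock. We also give a worst-case bound that applies as soon as there is one more variable than there are heads in total.

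**Table 1: Cached keys that are necessary and sufficient to answer every input.** The depth $L$ is fixed, each cache entry has polylogarithmically many bits, $n$ lies in the range of Corollary 3.2, and polylogarithmic factors are omitted.

| Attention with threshold eviction | Keys | Source |
|---|---|---|
| FoX | $T$ | Proposition 3.5 |
| Lifetimes fixed by position | $n^{1-1/L}T^{1/L}$ | Corollary 3.2, Proposition 3.4 |
| FPA | $n^{1-1/L}T^{1/L}$ | Corollary 3.2, Proposition 3.4 |
| Selective Attention | $n$ | Leviathan et al. (2025), Proposition 3.5 |

## 2 First Passage Attention with Eviction

This section fixes the model and the task, and isolates the property of FPA on which our lower bounds rest.

**Bias and cache.** At position $t$ an FPA head computes an increment $\delta_t$ and two offsets $g_t$ and $h_t$. They define the walk $W_t=\sum_{u\le t}\delta_u$, the field $\phi_t=W_t+g_t$ and the level $\psi_t=W_t+h_t$. The logit of key $s$ at query $t$ receives the bias

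$$b_{ts}=\beta\min\Bigl(0,\ \min_{s<u\le t}\phi_u-\psi_s\Bigr),\qquad b_{tt}=0,$$

where $\beta>0$. As in Liu (2026, Section 4.3), the head evicts key $s$ once $b_{ts}<-\theta$ for a fixed threshold $\theta\ge0$. The choice $\theta=0$ gives the hard limit. Each head may have its own $\beta$ and $\theta$, and arithmetic is exact.

The *cache* of the head at time $t$ lists, in order of writing, the entries

$$(\pi_s,\ W_t-\psi_s,\ b_{ts})\qquad\text{for all }s\le t\text{ with }b_{ts}\ge-\theta.$$

The *payload* $\pi_s$ holds the key, the value and, if the head uses it, the position. We call the second component the *margin*. The tuple $(\delta_t,g_t,h_t,\pi_t)$ is the *instruction* of the head at time $t$. Together with the previous cache it determines the next cache.

**Definition 2.1 (Evicting decoder).** An evicting decoder has $L$ layers of at most $H$ FPA heads each. The instruction of a head at time $t$ is an arbitrary function of $t$, the current token and the caches of the lower layers at time $t$. The output is an arbitrary function of $t$, the current token and all caches at time $t$. The decoder has *memory* $S=\sum_\ell S_\ell$ if, at each time, the caches of layer $\ell$ jointly take at most $2^{S_\ell}$ values. It *keeps* $C=\sum_\ell C_\ell$ *keys* if layer $\ell$ never holds more than $C_\ell$ entries.

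The definition covers softmax attention over the retained keys, with any residual connections, normalisation, feed-forward networks and positional encodings. An implementation that stores the caches of layer $\ell$ in $S_\ell$ bits has memory $S$.

**Variable assignment.** An input consists of at most $T$ tokens $(i:=x)$, with $i\in\{1,\dots,n\}$ and $x\in\{0,1\}$, followed by a query token that names an assigned variable. The answer is the last value given to that variable. This is the task of Leviathan et al. (2025) with binary values and one token per assignment.

**Cuts.** For $\mu\in(-\infty,\infty]$, the *cut* $\kappa_\mu$ replaces each entry $(\pi,c,b)$ of a cache by $(\pi,c,\min(b,\beta(c+\mu)))$. It then deletes the entries whose bias lies below $-\theta$.

**Lemma 2.2 (A head forgets along a chain).**
(a) If $\mu'\le\mu$, then $\kappa_{\mu'}\circ\kappa_\mu=\kappa_{\mu'}$.
(b) For every finite sequence of instructions there is a $\mu$ such that the sequence takes two caches $y,y'$ to the same cache exactly when $\kappa_\mu y=\kappa_\mu y'$.

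A single scalar therefore describes what a sequence of instructions erases from a head, however long the sequence is. The lemma includes the information in the biases of partly suppressed keys.

## 3 Theory

We first give the main lower bound, then the matching construction, and finally a bound for few variables. Appendix A contains the proofs.

### 3.1 Survivors chosen by later coins

Fix integers $q,J\ge1$ and let $T=q2^J$. The *knockout distribution* $\mathcal K_{q,J}$ runs a tournament among the positions $1,\dots,T$.

A *round* of rank $j\in\{0,\dots,J\}$ is an interval $(iq2^j,(i+1)q2^j]$ with $0\le i<2^{J-j}$. Every round has $q$ *survivors*. In a round of rank $0$ all positions survive. After the last token of a round of higher rank, the survivors of its two halves are paired in order, and a fair coin eliminates one position of each pair. Rounds that end together are decided in order of increasing rank.

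Position $t$ assigns an independent uniform bit $X_t$ to the first free variable. A variable is free unless it belongs to an earlier position that has not been eliminated. The query names the variable of a uniformly random survivor of $(0,T]$, so the answer is the bit of that survivor. The distribution uses at most $(J+1)q$ variables (Appendix A.1).

**Theorem 3.1 (Memory against depth).** Let an evicting decoder with $L$ layers, at most $H$ heads per layer and memory $S$ have accuracy $\frac12+\alpha$ on $\mathcal K_{q,J}$. Then

$$\alpha^2\le\frac{S}{q^{1-1/L}\,T^{1/L}}+J\sqrt{\frac{H\ln(T+1)}{2q}}.$$

Each round chooses its survivors in one of $2^q$ ways. By Lemma 2.2 a layer has, up to a small error, only $(T+1)^H$ ways to forget. When $q$ is large, it therefore retains about as much information on the eliminated positions as on the survivors. The proof shows that adding a layer with $S_\ell$ bits multiplies the time for which the decoder can remember a survivor by at most a factor of order $1+S_\ell/q$.

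The theorem holds even if every head is told all coins as soon as they are tossed. A decoder may thus know exactly which assignments are obsolete and still be unable to discard them.

**Corollary 3.2 (Many variables).** Let $\lambda=\lceil\log_2(T+1)\rceil$ and $80H\lambda^4\le n\le T$. Set $q=\lfloor n/\lambda\rfloor$ and $J=\lfloor\log_2(T/q)\rfloor$. Then $\mathcal K_{q,J}$ uses at most $n$ variables and $T$ assignments. Every evicting decoder with $L$ layers of at most $H$ heads and accuracy at least $0.9$ on this distribution has

$$S\ge\frac1{25}\Bigl(\frac n\lambda\Bigr)^{1-1/L}T^{1/L}.$$

A decoder might try to keep few keys by packing many values into each. The next result places no limit on the dimension or precision of keys and values.

**Proposition 3.3 (Keys of any dimension).** In the setting of Corollary 3.2, let all increments and offsets be integers of absolute value at most $2^p$, where $0\le p\le q$. Then a decoder with accuracy at least $0.9$ keeps $C\ge\frac1{90}(T/n)^{1/L}$ keys, whatever its payloads are.

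The assumption covers fixed-point scalars, since their unit can be absorbed into $\beta$.

### 3.2 A clock is nearly optimal

With $\delta=-1$, $g=0$, $h_s=-e_s$ and $\beta>\theta$, a head retains key $s$ exactly while $t-s\le e_s$, for integer lifetimes $e_s\ge0$ (Liu, 2026, Proposition 2.2(d)). We call such a field a *clock*.

**Proposition 3.4 (Periodic copies).** For all $L\ge1$ and $n\le T$, some $L$-layer evicting decoder answers every input and holds at most $2n^{1-1/L}T^{1/L}+1$ entries per layer. Each layer has one softmax head of dimension three, whose field is a clock and whose lifetimes depend only on position. Each entry has $O(\log T)$ bits.

This decoder has memory $O(Ln^{1-1/L}T^{1/L}\log T)$, within a factor $O(L\log^2T)$ of Corollary 3.2. For $80H\lambda^4\le n\le\sqrt T$, the two results show that $\Theta(\log T/\log\log T)$ layers are necessary and sufficient for memory $n\cdot\operatorname{polylog}T$.

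**Proposition 3.5 (Forget gates and pairwise scores).** Let $n\ge2$.
(a) Suppose that every head has $\delta\le0$ and $g=h=0$, as in FoX. A decoder of any depth that answers every input keeps more than $T$ keys, and $T+1$ keys suffice.
(b) One Selective Attention head, which evicts a key once its accumulated selection exceeds $\theta$, answers every input with at most $n+2$ keys.

Part (b) is the mechanism that Leviathan et al. (2025) describe for this task, and we include it for comparison. For fixed $H$ and $L\ge2$, entries of polylogarithmic size and $n=80H\lambda^4$, the three mechanisms need $T^{1-o(1)}$, $T^{1/L+o(1)}$ and $T^{o(1)}$ keys. FPA then lies strictly between FoX and Selective Attention.

### 3.3 Few variables

Theorem 3.1 needs many more variables than a layer has heads. Lemma 2.2 also gives a worst-case bound with a single surplus variable, at the price of a smaller exponent.

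**Theorem 3.6 (One surplus variable).** Consider evicting decoders with $N$ heads in total, in any arrangement over layers.
(a) If $n\le N$, some decoder answers every input of every length with at most two entries per head.
(b) Let $n>N$, and let a decoder answer every input with at most $T$ assignments. Let the cache of head $j$ take at most $2^{s_j}$ values at each time, for integers $s_j\ge0$. Then

$$\prod_{j=1}^N(s_j+1)>T,\qquad\text{and hence}\qquad\sum_{j=1}^Ns_j>N\bigl(T^{1/N}-1\bigr).$$

With one head per layer, Proposition 3.4 matches the exponent for every fixed $n>L$.

## 4 Related Work

**Eviction.** The lower bounds of Liu (2026) concern the weights of heads in one layer and apply to the competitors of FPA. Ours concern the output of a whole FPA decoder. The construction of Proposition 3.4 adapts the strided attention of Child et al. (2019), in which $L$ patterns of size about $T^{1/L}$ connect all positions. Corollary 3.2 shows that, in its range, fields and levels that read the input can hardly improve on this pattern.

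**Memory and depth.** Lower bounds for copying and indexing show that a small recurrent state cannot hold a long prefix (Jelassi et al., 2024; Kozachinskiy et al., 2026). Chen et al. (2024) and Zubić et al. (2026) prove depth-dependent bounds for function composition in decoders and state-space models, on tasks that become easy with a few more layers. These proofs give consecutive blocks of the input to players who compute freely. For variable assignment each player can summarise its block in $O(n)$ bits in one round, so such reductions give no growth in $T$. Theorem 3.1 instead limits what a layer can erase, and one distribution yields the tight exponent at every fixed depth.

**Overwriting and cascades.** Dutta (2026) and the preprint *Why Edits Erase Untouched Facts* (2026) study the limits of overwriting in delta-rule memories. Koren et al. (2026) observe that depth helps linear Mamba models with repeated keys. The view of layers as a cascade of automata follows Krohn and Rhodes (1965), and Nowak et al. (2026) develop it for masked Transformers. Borelli et al. (2025) prove hierarchies for cascades of reset automata.

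**Techniques.** Repeated halving comes from streaming algorithms for selection and approximate counting (Munro and Paterson, 1980; Agarwal et al., 2013). There it produces a representative sample, and here we use it to produce a hard input. Removing one layer at a time is in the spirit of round and pass elimination (Miltersen et al., 1998; Guha and McGregor, 2008). Conditioning on later bits is the usual device for augmented indexing.

## 5 Limitations and Conclusion

**Limitations.** The bounds are asymptotic and say little at the size of current models. They do not explain the variable-assignment experiment of Liu (2026), whose three variables and four heads fall under Theorem 3.6(a). We do not cover rounding in the walk, eviction by accumulated attention scores, or decoders that insert their own tokens into the input. With several heads per layer, the optimal exponent remains open between $n=N+1$ and the range of Corollary 3.2.

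**Conclusion.** One scalar determines what an FPA head forgets. When the reassigned variables sufficiently outnumber the heads, this forces a cache of about $n^{1-1/L}T^{1/L}$ bits, and periodic copies under a clock nearly attain that size. At any fixed depth, replacing pairwise selection by a scalar field can therefore cost a polynomial factor in memory.

## A Proofs

We write $\operatorname{Ent}$ for entropy and $I$ for mutual information, both in bits. Let $Z^\ell_t$ denote the caches of layers $1,\dots,\ell$ at time $t$, with $Z^0_t$ constant. Induction on time and layer in Definition 2.1 gives the *cascade property*: $Z_t^{\ell-1}$ and the tokens after $t$ determine all later values of $Z^{\ell-1}$ and all later instructions of layer $\ell$.

### A.1 The knockout distribution

We call the collection of all coins the *schedule*, and we write $A_R$ for the survivors of a round $R$. The distribution has three properties.

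1. *Variables.* Before position $t$, the completed rounds of rank $0$ group into at most $J$ maximal completed rounds, each with $q$ survivors. The current round of rank $0$ has at most $q-1$ earlier positions. So one of the first $(J+1)q$ variables is free. The variable of a final survivor is never assigned again.

2. *Causality.* The variable at position $t$ depends only on the coins of rounds that end before $t$. In particular, the caches up to the end of a round $Q$ are functions of the bits and of coins tossed before those of $Q$.

3. *Averages.* For a function $f$ on positions, let $\langle f\rangle_R=\frac1q\sum_{k\in A_R}f(k)$. For a round $Q$ of positive rank, let $D_Q(f)$ be the sum of $f$ over the winners of its $q$ pairs minus the sum over the losers. If $Q'$ and $Q''$ are its halves, then $\langle f\rangle_Q=\frac12(\langle f\rangle_{Q'}+\langle f\rangle_{Q''})+D_Q(f)/(2q)$.

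Let $R$ have rank $j+r$ and consist of the $m=2^r$ rounds $R_1,\dots,R_m$ of rank $j$. Iterating the third property gives

$$\langle f\rangle_R=\frac1m\sum_{i=1}^m\langle f\rangle_{R_i}+\sum_Q\frac{|Q|}{|R|}\cdot\frac{D_Q(f)}{2q}.\tag{1}$$

Here $Q$ ranges over the rounds in $R$ of ranks $j+1,\dots,j+r$, so the weights $|Q|/|R|$ sum to $r$.

### A.2 Proof of Lemma 2.2

(a) After both cuts the bias is $\min(b,\beta(c+\mu'))$, and every entry deleted by $\kappa_\mu$ is also deleted by $\kappa_{\mu'}$.

(b) Number the instructions $u=1,\dots,r$ and let $\sigma_u$ be the sum of their first $u$ increments. Set $\mu=\min_u(\sigma_u+g_u)$, with $\mu=\infty$ for the empty sequence. For an old entry of margin $c$, the field at step $u$ minus its level is $c+\sigma_u+g_u$. Its final bias is therefore $\min(b,\beta(c+\mu))$. Biases never rise, so the entry is evicted exactly when this value lies below $-\theta$.

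The sequence thus takes $y$ to the list $\kappa_\mu y$ with $\sigma_r$ added to every margin, followed by a list of new entries that depends only on the instructions. Adding a constant and appending a fixed list are injective operations. $\square$

### A.3 Proof of Theorem 3.1

If $H>q$, the second term of the bound exceeds $\frac14\ge\alpha^2$. We therefore assume $H\le q$ and put

$$\eta=\sqrt{2H\ln(T+1)/q}.$$

For the caches $Y=(Y^1,\dots,Y^H)$ of a layer and a vector $\mu=(\mu_1,\dots,\mu_H)$, let $\kappa_\mu Y$ apply the cut $\kappa_{\mu_h}$ to head $h$. Missing heads count as empty caches.

**Lemma A.1 (Few ways to forget).** Let $X_{a+1},\dots,X_t$ be at most $T$ bits with any joint law, and let $Y$ be a function of them. Define

$$f_\mu(k)=I\bigl(X_k;\kappa_\mu Y\mid X_{(k,t]}\bigr),\qquad a<k\le t.$$

Fix $q\ge H$ disjoint pairs of positions in $(a,t]$, and choose a winner in each by independent fair coins. Let $D(f)$ be the sum of $f$ over the winners minus the sum over the losers. Then $\mathbb E\sup_\mu D(f_\mu)\le2q\eta$.

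*Proof.* For each head $h$, group the scalars $\mu_h$ by the integer part of $\operatorname{Ent}(\kappa_{\mu_h}Y^h)$. There are at most $T+1$ groups. Since $Y^h$ has finite support, only finitely many entropies occur, and we can choose in each group a representative $\hat\mu_h$ of least entropy.

For every $\mu_h$ in the group, $\kappa_{\hat\mu_h}Y^h$ is a function of $\kappa_{\mu_h}Y^h$. If $\hat\mu_h\le\mu_h$, this is Lemma 2.2(a). Otherwise $\kappa_{\mu_h}Y^h$ is a function of $\kappa_{\hat\mu_h}Y^h$ with no smaller entropy, so the two determine each other. In both cases $\operatorname{Ent}(\kappa_{\mu_h}Y^h\mid\kappa_{\hat\mu_h}Y^h)\le1$.

Let $\hat\mu$ be the vector of representatives of $\mu$. Data processing gives $f_\mu\ge f_{\hat\mu}$ at every position. The chain rule, taken from the last bit to the first, gives $\sum_kf_\mu(k)=\operatorname{Ent}(\kappa_\mu Y)$. Hence

$$\sum_k|f_\mu(k)-f_{\hat\mu}(k)|=\operatorname{Ent}(\kappa_\mu Y\mid\kappa_{\hat\mu}Y)\le H,$$

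and so $D(f_\mu)\le D(f_{\hat\mu})+H$.

We now use the finite class lemma of Massart (2000): for $M$ vectors $v\in[-1,1]^q$ and independent uniform signs $\xi_i$, the expected maximum of $\sum_i\xi_iv_i$ is at most $\sqrt{2q\ln M}$. Each $D(f_{\hat\mu})$ has this form because $0\le f_{\hat\mu}\le1$, and there are at most $(T+1)^H$ vectors $\hat\mu$. Therefore

$$\mathbb E\sup_\mu D(f_\mu)\le\sqrt{2qH\ln(T+1)}+H\le2q\eta,$$

where the last step uses $H\le\sqrt{qH}\le q\eta$. $\square$

From now on we compute entropies and informations over the bits, for a fixed schedule, and $\mathbb E$ averages over the schedule. For a round $R=(a,t]$ and $k\in R$, define

$$\iota^\ell_R(k)=I\bigl(X_k;Z^\ell_t\mid X_{\le a},X_{(k,t]}\bigr),\qquad\Phi_\ell(j)=\max_{R\text{ of rank }j}\mathbb E\,\langle\iota^\ell_R\rangle_R.$$

Thus $\Phi_\ell(j)$ measures what the first $\ell$ layers retain about a typical survivor at the end of a round of rank $j$. Clearly $\Phi_0=0$.

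**Lemma A.2 (One more layer).** For $\ell\ge1$ and $j,r\ge0$ with $j+r\le J$,

$$\Phi_\ell(j+r)\le\Phi_{\ell-1}(j)+\frac{S_\ell}{q2^r}+r\eta.$$

*Proof.* Let $R=(a,t]$ have rank $j+r$. Split it into $m=2^r$ rounds $R_i=(t_{i-1},t_i]$ of rank $j$, so that $t_0=a$ and $t_m=t$. Write $Z_i=Z^{\ell-1}_{t_i}$, let $Y_i$ be the caches of layer $\ell$ at time $t_i$, and put $G_i=(X_{\le a},Z_1,\dots,Z_i)$. For $k\in R_i$ define

$$P(k)=\iota^{\ell-1}_{R_i}(k),\qquad F(k)=I\bigl(X_k;Y_m\mid G_m,X_{(k,t]}\bigr).$$

*Step 1: separating the layers.* Since $Z^\ell_t=(Z_m,Y_m)$, the chain rule gives

$$\iota^\ell_R(k)\le I\bigl(X_k;Z_1,\dots,Z_m\mid X_{\le a},X_{(k,t]}\bigr)+F(k).$$

Let $k\in R_i$. The states $Z_1,\dots,Z_{i-1}$ are functions of $X_{\le t_{i-1}}$. By the cascade property, $Z_{i+1},\dots,Z_m$ are functions of $Z_i$ and $X_{(t_i,t]}$. So the first term is at most

$$I\bigl(X_k;X_{(a,t_{i-1}]},Z_i\mid X_{\le a},X_{(k,t]}\bigr)=I\bigl(X_k;Z_i\mid X_{\le t_{i-1}},X_{(k,t]}\bigr)=P(k).$$

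The first equality holds because the bits are independent. The second holds because $X_{(t_i,t]}$ is independent of $X_{\le t_i}$, which determines $Z_i$. Hence $\iota^\ell_R\le P+F$.

*Step 2: the lower layers.* Let $Q\subseteq R$ be a round of rank greater than $j$. By causality, coins tossed before those of $Q$ determine both the pairs of $Q$ and the values of $P$ on $Q$. So $\mathbb E\,D_Q(P)=0$, and (1) gives $\mathbb E\langle P\rangle_R\le\Phi_{\ell-1}(j)$.

*Step 3: the capacity of layer $\ell$.* The function $F$ is non-negative, so the chain rule gives

$$\sum_{i=1}^m\sum_{k\in A_{R_i}}F(k)\le\sum_{k\in R}F(k)=I(X_R;Y_m\mid G_m)\le S_\ell.\tag{2}$$

For $f=F$, the first term of (1) is therefore at most $S_\ell/(qm)$.

*Step 4: layer $\ell$ can hardly favour the winners.* Let $Q\subseteq R$ have rank greater than $j$ and end at $t_i$. The function $F$ may depend on the coins of $Q$ and on later coins, so the argument of Step 2 does not apply. We show that on $Q$ this dependence passes only through a vector of cuts.

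By the cascade property, $G_i$ and $X_{(t_i,t]}$ determine $G_m$. For $a<k\le t_i$ we thus have

$$F(k)=I\bigl(X_k;Y_m\mid G_i,X_{(k,t_i]},X_{(t_i,t]}\bigr).$$

Condition on $G_i=\gamma$ and $X_{(t_i,t]}=x$. By independence, the conditional law of $X_{(a,t_i]}$ depends on $\gamma$ but not on $x$. All instructions of layer $\ell$ in $(t_i,t]$ are now fixed. Lemma 2.2(b) gives a vector $\mu$, depending on $\gamma$, $x$ and the schedule but not on $k$, such that $Y_m$ and $\kappa_\mu Y_i$ determine each other. So on $(a,t_i]$ the function $F$ is the average over $(\gamma,x)$ of the corresponding functions

$$f_{\gamma,\mu}(k)=I\bigl(X_k;\kappa_\mu Y_i\mid G_i=\gamma,\ X_{(k,t_i]}\bigr).$$

Since $D_Q$ is linear, every schedule satisfies

$$D_Q(F)\le\sum_\gamma\Pr[G_i=\gamma]\,\sup_\mu D_Q(f_{\gamma,\mu}).$$

Now fix the coins tossed before those of $Q$. By causality they determine the pairs of $Q$, the law of $G_i$ and the whole family $f_{\gamma,\mu}$. Given $G_i=\gamma$, the caches $Y_i$ are a function of $X_{(a,t_i]}$. Lemma A.1 therefore applies for each $\gamma$ and yields $\mathbb E\,D_Q(F)\le2q\eta$.

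By (1) and Steps 3 and 4, $\mathbb E\langle F\rangle_R\le S_\ell/(q2^r)+r\eta$. Steps 1 and 2 complete the proof. $\square$

Apply Lemma A.2 to $\ell=1,\dots,L$ with $r=\lfloor J/L\rfloor$, starting at rank $J-Lr$. Since $2^r\ge\frac12(T/q)^{1/L}$,

$$\Phi_L(J)\le\frac{2S}{q^{1-1/L}T^{1/L}}+J\eta.$$

Fix the schedule and the queried survivor $k$, and let the decoder then be correct with probability $\frac12+\alpha'$. Its answer is a function of $Z_T^L$. With the binary entropy function $\operatorname{Ent}_2$, Pinsker's and Fano's inequalities give

$$2\alpha'^2\le1-\operatorname{Ent}_2\bigl(\tfrac12+\alpha'\bigr)\le I(X_k;Z_T^L)\le I\bigl(X_k;Z_T^L\mid X_{(k,T]}\bigr).$$

The last step uses the independence of the bits. Averaging over the schedule and $k$ and applying Jensen's inequality gives $2\alpha^2\le\Phi_L(J)$, which proves the theorem. $\square$

If instructions and outputs may also read the coins tossed so far, causality still holds, and so does the cascade property for every fixed schedule. The proof therefore covers such decoders as well.

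### A.4 Proof of Corollary 3.2

We have $q\ge80H\lambda^3$ and $n/(2\lambda)\le q\le n/2$. Hence $1\le J\le\lambda-1$ and $(J+1)q\le n$. The number of assignments $T'=q2^J$ lies in $(T/2,T]$. The second term in Theorem 3.1 is at most $\lambda\sqrt{H\lambda/(2q)}\le1/\sqrt{160}<0.08$, while $\alpha^2\ge0.16$. Therefore

$$S\ge0.08\,q\,(T'/q)^{1/L}\ge0.04\,(n/\lambda)^{1-1/L}T^{1/L}.\tag{3}$$

This is the stated bound. $\square$

### A.5 Proof of Proposition 3.3

The memory enters the proof of Theorem 3.1 only through (2). We show that the leftmost sum in (2) is at most $7qC_\ell$.

Fix the schedule and a value of $G_m$, and condition on this value throughout. By the cascade property, the condition restricts each block $B_i=X_{R_i}$ separately, so the blocks remain independent. A payload written in $R_i$ is then a function of $B_i$, and a payload written before $R$ is constant.

Let $V$ list the head, position, margin and bias of every entry of $Y_m$. The margin and the bias each take at most $2(T+1)2^p$ values. Padding the list to length $C_\ell$ shows that

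$$\operatorname{Ent}(V)\le C_\ell\,(2p+2+\log_2H+3\lambda)\le3qC_\ell.$$

Let $U=U(V)$ be the set of $i$ for which $R_i$ contains a cached position. Then $|U|\le C_\ell$, and $Y_m$ is a function of $V$ and $B_U=(B_i)_{i\in U}$. Consequently

$$F(k)\le I\bigl(X_k;V\mid X_{(k,t]}\bigr)+\sum_v\Pr[V=v]\ I\bigl(X_k;B_{U(v)}\mid X_{(k,t]},V=v\bigr).$$

The first terms sum over $k$ to at most $\operatorname{Ent}(V)$. In the second terms, fix $v$. The survivors of the rounds $R_i$ with $i\in U$ contribute at most $qC_\ell$. By the chain rule, all positions of the other rounds together contribute at most

$$\sum_{i\notin U}\operatorname{Ent}(B_i\mid v)-\operatorname{Ent}\bigl((B_i)_{i\notin U}\mid B_U,v\bigr)\le\sum_{i=1}^m\operatorname{Ent}(B_i\mid v)-\operatorname{Ent}(X_R\mid v).$$

The average of the right side over $v$ is at most $\sum_i\operatorname{Ent}(B_i)-\operatorname{Ent}(X_R)+\operatorname{Ent}(V)$. This equals $\operatorname{Ent}(V)$, because the blocks are independent.

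The total is at most $qC_\ell+2\operatorname{Ent}(V)\le7qC_\ell$, and averaging over $G_m$ preserves the bound. So (3) holds with $7qC$ in place of $S$. Since $T'/q\ge T/n$, we obtain $C\ge\frac1{90}(T/n)^{1/L}$. $\square$

### A.6 Proof of Proposition 3.4

Let $w=\lfloor(T/n)^{1/L}\rfloor+1$, so that $nw^L>T$. An assignment position $t$ is responsible for the variable $i_t=((t-1)\bmod n)+1$, and the query is responsible for the variable that it names.

In layer $\ell$, call position $s$ *marked* if $(s-1)\bmod(nw^{\ell-1})<n$. Give marked positions the lifetime $nw^\ell-1$ and all others the lifetime $0$. The layer then holds at most $nw+1\le2n^{1-1/L}T^{1/L}+1$ entries.

Each position carries a *note*, which is either a pair (variable, bit) or the blank $(0,0)$. At the input, the note of an assignment is that assignment, and the note of the query is blank. Each layer replaces the note at $t$ by the most recent cached note about $i_t$, or by the blank if there is none.

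*One softmax head performs this step.* Let $j_s$ be the variable in the note at $s$, use the note as the value, and use the logit

$$M\bigl(s-(T+1)(i_t-j_s)^2\bigr),\qquad M=\lceil\ln(4n+1)\rceil.$$

Up to a term common to all keys, this is a dot product with the key $(s,j_s,j_s^2)$. The logits are distinct multiples of $M$. If a cached note about $i_t$ exists, the most recent one has the largest logit. The keys other than the top key have total weight at most $1/(e^M-1)\le1/(4n)$. Rounding the output thus recovers the top note, and the position-wise map blanks it unless its variable is $i_t$. Every cached key has bias zero, and all other stored numbers are integers of $O(\log T)$ bits.

*Correctness.* Let $\tau\le t$ be the position of the last assignment to $i_t$. If there is none, no note about $i_t$ exists up to $t$. We claim that after layer $\ell\ge1$ the note at $t$ is blank or gives the value of $i_t$ at time $t$, and that it is not blank if $t-\tau<nw^\ell$.

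In layer 1 all positions are marked, and the claim is immediate. Let $\ell\ge2$. By induction, every incoming note about $i_t$ at a position in $[\tau,t]$ has the correct value. There are three cases.

- If $t-\tau<nw^{\ell-1}$, position $t$ already carries such a note.
- If $nw^{\ell-1}\le t-\tau<nw^\ell$, some marked position in $[\tau,\tau+nw^{\ell-1})$ is responsible for $i_t$. Its note is not blank and is still cached, so the selected note comes from $[\tau,t]$.
- If $t-\tau\ge nw^\ell$, every cached position lies after $\tau$, so the result is correct or blank.

At the query, $t-\tau\le T<nw^L$, so the final note gives the answer. $\square$

### A.7 Proof of Proposition 3.5

(a) Here the margin is $W_t-W_s$ and the bias is $\beta(W_t-W_s)$. Both depend only on the increments in $(s,t]$, and the cached positions form a suffix. The cache of a head in layer $\ell$ is therefore determined by its last $C_\ell$ instructions. By induction on $\ell$, two inputs that differ only at position 1 give the same $Z^\ell_t$ for all $t>C_1+\dots+C_\ell$.

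Take the two inputs that assign $0$ or $1$ to the first variable, assign $0$ to the second $T-1$ times, and query the first. If $C\le T$, they receive the same answer, so $C>T$. Conversely, the one-layer head of Appendix A.6 with $\delta=g=h=0$ evicts nothing and answers every input with $T+1$ keys.

(b) Let $i_u$ be the variable that token $u$ names. Let $j_s=i_s$ for assignments, and let $j_s=0$ for the query and for the start token of Selective Attention. Use the three-dimensional dot product $M(1-2(i_u-j_s)^2)$ as both logit and selection score, with $M>\max(\theta,\ln(n+2))$. Selective Attention subtracts the positive parts of these scores over $s<u<t$. It therefore evicts an assignment exactly when a later assignment to the same variable lies before $t$.

At most $n$ earlier assignments, the start token and the current token remain. At the query, the required assignment has logit $M$ and all other keys have logit at most $-M$. It receives more than half of the weight, so rounding the average of the bits gives the answer. $\square$

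The lower bound for Selective Attention in Table 1 holds because the caches must distinguish all $2^n$ vectors of values.

### A.8 Proof of Theorem 3.6

(a) Give each variable its own head, with $\delta=0$ and $\beta>\theta$. Assignments to this variable use $(g,h)=(-1,0)$, and all other tokens use $(g,h)=(1,2)$. Spare heads always use the second pair. An assignment to the variable stays until the next such assignment, and every other key is evicted after one step. Give the assignments to the variable the values $\pm1$ according to their bit, and all other tokens the value $0$. At the query, the sign of the output of the corresponding head gives the answer.

(b) Number the heads in order of their layers. Two words of assignments are *split by* a variable if they have equal length, both assign that variable, and their last assignments to it differ. Let $\tau_j=\prod_{i\le j}(s_i+1)$, with $\tau_0=1$.

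*Claim.* Let $0\le j\le N$, let $A$ be a set of $j+1$ variables, and let $u$ be a word with $|u|+\tau_j\le T$. Then there are split words $w,w'$ over $A$, of length at most $\tau_j$, such that $uw$ and $uw'$ leave the same caches in the first $j$ heads.

For $j=0$, take the two assignments to the single variable. For $j\ge1$, let $m=s_j+1$. We construct split pairs $(w_k^0,w_k^1)$ for $k=1,\dots,m$. Pair $k$ comes from the claim for $j-1$, applied to the prefix $uw_1^0\cdots w_{k-1}^0$ and to $j$ variables of $A$ that we choose below. The lengths are admissible because $m\tau_{j-1}=\tau_j$.

For $x\in\{0,1\}^k$, let $w(x)=w_1^{x_1}\cdots w_k^{x_k}$, and let $Y(x)$ be the cache of head $j$ after $uw(x)$. By induction on $k$, the caches of the first $j-1$ heads after $uw(x)$ do not depend on $x$. The instructions of head $j$ during the $k$-th word therefore depend only on $x_k$.

Say that a sequence of instructions *merges* $(x,y)$ if it takes $Y(x)$ and $Y(y)$ to the same cache. By Lemma 2.2, this happens exactly when its scalar $\mu$ lies in a downward closed set determined by the pair. The sets of merging sequences of any two pairs are thus nested.

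We maintain a pair $(x^*,y^*)$ in $\{0,1\}^k$ with two properties.

1. The words $w(x^*)$ and $w(y^*)$ are split by some variable $i^*$.
2. Every sequence that merges two distinct points of $\{0,1\}^k$ merges $(x^*,y^*)$.

For $k=1$, use any $j$ variables of $A$ and take the pair $(0,1)$. To pass from $k$ to $k+1$, use the variables $A\setminus\{i^*\}$. The candidates for the new pair are $(x^*c,y^*c)$ for $c\in\{0,1\}$, and all pairs that differ in their last bit. The former remain split by $i^*$, and the latter are split by the variable that splits $w_{k+1}^0$ and $w_{k+1}^1$.

Every other pair of distinct points has the form $(xc,yc)$ with $x\ne y$. Suppose that a sequence merges it. Then the instructions of $w_{k+1}^c$ followed by this sequence merge $(x,y)$, and hence $(x^*,y^*)$. So the sequence merges the candidate $(x^*c,y^*c)$. A candidate with the largest set of merging sequences therefore has both properties.

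After $m$ steps there are $2^m>2^{s_j}$ points, so the empty sequence merges two of them. It then merges $(x^*,y^*)$, and the words $w(x^*)$ and $w(y^*)$ prove the claim.

If $\tau_N\le T$, apply the claim with $j=N$ and the empty prefix. The two words leave the same caches in all heads, so a query for the variable that splits them receives the same answer after both. One of these answers is wrong. Hence $\tau_N>T$, and the inequality of arithmetic and geometric means gives the bound on $\sum_js_j$. $\square$
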